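# Nearly Total Bayesian Knowledge-Bases Can Be Far from All Small Total Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complete inferences of a locally normalized Bayesian knowledge-base (BKB) have probabilities summing to some $1-\delta\le 1$. Call the BKB *total* if $\delta=0$. We ask whether a small $\delta$ forces closeness to a small total BKB, whose rules may be chosen afresh. For $n$ variables with bounded ranges, a polynomial increase in the number of rules achieves distance $O(n\delta^{1/n})$. Without hidden variables, the exponent $1/n$ is optimal up to a constant factor. For every $\gamma>0$ and some $c=c(\gamma)>0$, we also construct BKBs with $O(n)$ rules and $\delta\le 2^{-n^c}$ at distance at least $1-2^{1-n^c}$ from every total BKB with at most $2^{n^c}$ rules and $n^{1-\gamma}$ hidden bits.

**Keywords:** Knowledge Representation, Incompleteness, Normalization, Succinctness, Sampling Lower Bounds

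## 1 Introduction

Santos and Santos [9] introduced BKBs so that probabilistic rules could be incomplete and cyclic without becoming unsound. Their guarantee is an inequality: under local normalization, mutually incompatible inferences have probabilities summing to at most one [9, Key Theorem 2.3]. A Bayesian network whose conditionals are tables, trees [1] or mutually exclusive rules attains equality on its complete inferences. So do many cyclic BKBs.

Suppose that a BKB misses equality by a negligible amount. One would expect to recover equality by changing its probabilities slightly, perhaps after rewriting the rules. We show that this can be impossible unless the number of rules explodes.

Earlier work on these models addresses other questions. Rosen, Shimony and Santos [8] give semantics and sampling algorithms for BKBs, and prove that reasoning and deciding consistency are NP-hard. Milch et al. [7] give conditions under which a cyclic contingent network defines a distribution. Yakaboski and Santos [11] exploit incompleteness to fit data at least as well as Bayesian networks do. Outside this setting, Lin et al. [4] prove limitations of fixed-order autoregressive models under complexity assumptions. Unconditional lower bounds at distance near one are known for shallow circuits [5] and cell-probe samplers [2]. We know of no earlier bound on the distance from a nearly total BKB to the small total ones. Our bounds are unconditional, and the competing BKB may have cycles, rules of any length and arbitrary real probabilities.

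Section 2 gives a formula for the missing probability and introduces the rings used in both lower bounds. Section 3 determines the exponent with which the distance vanishes, for bounded ranges and no hidden variables. Section 4 constructs nearly total BKBs at almost the greatest possible distance from small total ones, even when many hidden variables are allowed. Section 5 concludes.

## 2 Foundations

We write the S-nodes of [9] as rules. All variables have finite ranges. An *instantiation-set* assigns values to some variables, and a *world* assigns values to all of them. Two instantiation-sets are *compatible* if they agree on their common variables.

DEFINITION 2.1. *A* rule $b$ *for a variable $A$ has a* head *$A=a$, a* tail *$T(b)$, which is an instantiation-set not mentioning $A$, and a probability $p(b)\in(0,1]$. A* BKB *is a set of rules such that*

1. *distinct rules with the same head have incompatible tails, and*
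2. *rules for one variable with pairwise compatible tails have probabilities summing to at most $1$.*

These are the locally normalized knowledge-graphs of [9], with $p(b)=e^{-w(b)}$ and with S-nodes of infinite weight omitted.

DEFINITION 2.2. *An instantiation-set $X$ is an* inference *of a BKB $K$ if its elements can be listed so that each is the head of a rule whose tail consists of earlier elements. These rules are unique by condition 1, and $p_K(X)$ is the product of their probabilities. For a world $y$ that is not an inference, $p_K(y)=0$.*

DEFINITION 2.3. *The* deficit *of $K$ is $\delta(K)=1-\sum_y p_K(y)$, where $y$ ranges over worlds. $K$ is* total *if $\delta(K)=0$. The* distance *from $K$ to a total BKB $Q$ is*
$$\Delta(K,Q)=\sum_y\max\{p_K(y)-p_Q(y),0\}=1-\delta(K)-\sum_y\min\{p_K(y),p_Q(y)\}.$$
*Unless stated otherwise, $Q$ has the same variables and ranges as $K$. When additional* hidden *variables are allowed, $p_Q(y)$ is the marginal probability.*

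Equivalently, $\Delta$ is the least total variation distance from $p_Q$ to a distribution that dominates $p_K$. Thus $Q$ may place the missing probability wherever it likes.

NOTATION. For a variable $A$ not assigned by $X$, let $\rho_A(X)$ be one minus the sum of $p(b)$ over the rules $b$ for $A$ with $T(b)\subseteq X$.

THEOREM 2.1. *Summing over all inferences $X$ that are not worlds, including the empty one,*
$$\delta(K)=\sum_X p_K(X)\prod_{A\text{ not assigned by }X}\rho_A(X).$$

*Proof.* Start from the empty instantiation-set. Repeatedly take the first untried rule $b$ whose tail holds and whose variable is unassigned. Let $f$ be the sum of the probabilities of the rules already tried for that variable. Add the head of $b$ with probability $p(b)/(1-f)$. This is legitimate because $f+p(b)\le1$ by condition 2. Stop when no rule can be tried. The result is an inference.

Fix an inference $X$. In a run ending at $X$, a tried rule succeeds exactly when its head is in $X$, since each such head has only one rule with tail in $X$. Conversely, these outcomes do lead to $X$. Otherwise the rule for the first missing element in the listing of $X$ could still be tried.

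The probability of this unique run telescopes. An assigned variable contributes the probability of its rule, and an unassigned variable $A$ contributes $\rho_A(X)$. The probabilities of all runs sum to one. □

Sequential sampling of cyclic models is familiar [7, 8]. We need the following form of it.

COROLLARY 2.2. *A total BKB $Q$ has a* sampling tree. *Its root is the empty inference and its leaves are the worlds of positive probability. Each internal node $X$ requests one variable $A$, and has a child $X\cup\{A=a\}$ for each rule with head $A=a$ and tail in $X$. That rule's probability is the conditional probability of $A=a$ given $X$ under $p_Q$.*

*Proof.* By Theorem 2.1, every inference $X$ other than a world has an unassigned $A$ with $\rho_A(X)=0$. Request such a variable and branch with the rule probabilities. Each leaf $y$ is reached with probability $p_Q(y)$, so the leaves carry all the probability. A leaf contains a node $X$ exactly when it lies below $X$. □

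Both of our examples attach rings to a *base*, which is an ordinary Bayesian network written as rules.

DEFINITION 2.4. *Let $0<\eta<1$ and $L\ge2$, and let $f_j$, $j\in\mathbb Z_L$, be functions of the base with values in $[0,1]$. A* ring *consists of variables $V_j\in\{*,0,1\}$ with the following rules.*

| Head | Tail | Probability |
|---|---|---|
| $V_j=*$ | empty | $1-\eta$ |
| $V_j=a$, for $a=0,1$ | $V_{j-1}=a$ | $\eta$ |
| $V_j=1$ | $V_{j-1}=*$ and $Z$ | $\eta f_j(Z)$ |
| $V_j=0$ | $V_{j-1}=*$ and $Z$ | $\eta(1-f_j(Z))$ |

*Here $Z$ ranges over an exhaustive family of pairwise incompatible instantiation-sets of the base, on each of which $f_j$ is constant. Rules of probability zero are omitted.*

A base with rings attached is a BKB $K$: rules with a common head are mutually exclusive, and in every world the applicable rules for $V_j$ sum to one.

We associate a distribution $P$ with $K$. Draw the base. Independently, *mark* each ring variable with probability $1-\eta$ and give it a uniform number $U_j\in[0,1]$. A marked variable takes the value $*$. An unmarked variable following a marked one takes the value $1$ if $U_j<f_j$, and $0$ otherwise. The other variables copy their predecessors. A ring with no mark is set to all zeros.

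PROPOSITION 2.3. *We have $p_K\le P$. With $N$ rings, $\delta(K)\le N\eta^L$, with equality if $N=1$. Under $P$ the rings are independent given the base, and*
$$\theta_j:=P(V_j=1\mid\text{base})=(1-\eta)\sum_{i=0}^{L-2}\eta^{i+1}f_{j-i}.\tag{1}$$

*Proof.* If every ring contains a $*$, the rules can be applied forward from the stars, and $p_K=P$. Otherwise $p_K=0$. For (1), condition on the nearest preceding mark being at position $j-i-1$. □

## 3 Stability

We first show that a sufficiently small deficit can be removed cheaply.

**Key Theorem 3.1.** *Let $K$ have $n$ variables with at most $d$ values each, $m$ rules, and deficit $\delta\in(0,1)$. There is a total BKB $Q$ with at most $m^d$ rules and $\Delta(K,Q)\le 2^dn\,\delta^{1/n}$.*

*Proof.* Put $\varepsilon=\delta^{1/n}$. If $2^d\varepsilon\ge1$, a point mass with $n\le m$ rules will do. So assume $2^d\varepsilon<1$.

Let $H$ be a set of rules for one variable with pairwise compatible tails, so that $|H|\le d$. Write $p(H)$ for the sum of their probabilities and $T(H)$ for the union of their tails. Call $H$ *closed* if
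$$1-p(H)\le2^{d-|H|}\varepsilon.$$
The empty set is not closed. Each rule of a minimal closed set has probability greater than $\varepsilon$, since removing it doubles the threshold and yet leaves a set that is not closed.

Distinct minimal closed sets $H,H'$ for one variable have incompatible $T(H)$ and $T(H')$. Otherwise $p(H\cup H')\le1$. As $H\cap H'$ is a proper subset of both, we would get
$$1-p(H\cap H')\le(1-p(H))+(1-p(H'))\le2^{d-|H\cap H'|}\varepsilon,$$
contrary to minimality.

For each minimal closed $H$ and each $b\in H$, give $Q$ a rule with the head of $b$, tail $T(H)$ and probability $p(b)/p(H)$. By the previous paragraph, $Q$ is a BKB. It has at most $m^d$ rules.

Let $X$ be an inference of $Q$ other than a world. It is an inference of $K$ with $p_K(X)\ge\varepsilon^{|X|}$. Since $\delta=\varepsilon^n$, Theorem 2.1 gives an unassigned $A$ with $\rho_A(X)\le\varepsilon$ in $K$. The rules for $A$ with tails in $X$ therefore form a closed set, which contains a minimal one. Hence $\rho_A(X)=0$ in $Q$. By Theorem 2.1, $Q$ is total.

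Finally, $(1-2^d\varepsilon)^np_Q(y)\le p_K(y)\le p_Q(y)$ whenever $p_Q(y)>0$. Thus $\sum_y\min\{p_K(y),p_Q(y)\}\ge1-2^dn\varepsilon$. □

To show that the $n$th root is necessary, we use a code that cannot be generated by short rules in any order. The proof combines a first-moment calculation in the style of Gallager [3] with the weight gap familiar from clustering in random linear systems [6].

LEMMA 3.1. *There is a constant $D$ such that, for all large $s$, some linear code $C\subseteq\mathbb F_2^s$ is defined by at most $s$ parity checks of at most $D$ bits each and has the following properties, where $u=\lfloor s/50\rfloor$.*

*(a) Any assignment to $u$ coordinates agrees with at most a $2^{-0.018s}$ fraction of $C$.*

*(b) In every ordering of the coordinates, some coordinate after the first $u$ is determined on $C$ by the earlier coordinates, but not by any set of fewer than $u$ of them.*

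*Proof.* Let $M$ have $\lceil0.8s\rceil$ independent rows, each a sum of $D$ independent uniformly random unit vectors. Let $C=\ker M$ and $\beta=0.001$. If $v$ has Hamming weight $|v|\ge\beta s$, Fourier inversion gives, for every $a$,
$$\Pr(vM=a)\le2^{-s}\sum_{i=0}^s\binom si\left|1-\frac{2i}s\right|^{D|v|}\le2^{1-s}(1+e^{-2\beta D})^s\le2^{1-0.999s},$$
provided $D$ is a large enough constant. The binary entropies of $0.02$, $0.002$ and $0.4$ are below $0.142$, $0.021$ and $0.971$. Both $0.8+0.142$ and $0.021+0.971$ are below $0.999$. By a union bound, we can therefore fix $M$ such that

- $|v|\ge\beta s$ implies $|vM|>0.02s$, and
- $\beta s\le|v|\le2\beta s$ implies $|vM|>0.4s$.

Call the vectors $vM$ *dual words*, and call them *short* if their weight is at most $u$. Let $J$ be a set of at most $0.4s$ coordinates. Consider the vectors $v$ with $|v|<\beta s$ and $vM$ supported in $J$. By the second property they are closed under addition. This subspace has dimension below $\beta s$, because a subspace of dimension $e$ contains a vector of weight at least $e$. By the first property, it follows that the short dual words supported in $J$ span dimension below $\beta s$. It also follows that $\operatorname{rank}M\ge0.799s$.

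If $|J|=u$, every dual word supported in $J$ is short. The projection of $C$ to $J$ then has dimension at least $u-\beta s\ge0.018s$. This proves (a).

For (b), let $J$ consist of the first $\lfloor0.4s\rfloor$ coordinates. The dual words supported in $J$ form a space of dimension at least $\operatorname{rank}M-(s-|J|)\ge0.19s$. The dimension of a subspace equals the number of coordinates that occur as the last nonzero position of one of its vectors. Since $0.19s-\beta s>u$, some coordinate after the first $u$ is the last position of a dual word, but of no short one. This coordinate satisfies (b). □

**Key Theorem 3.2.** *Let $h,\ell$ be positive integers with $s=h\ell$ sufficiently large. Let $L\ge7\ell$ be a multiple of $\ell$, and let $0<\eta\le\min\{4^{-h},\ell/L\}$. There is a BKB $K$ with between $L$ and $L+2s$ variables of at most three values, $O(s+2^hL)$ rules with tails of size $O(h)$, and deficit $\eta^L$, such that every total BKB $Q$ with at most $2^{s/100}$ rules has*
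$$\Delta(K,Q)\ge\eta^{7\ell}.$$

*Proof.* The base has independent uniform *data bits* $x_1,\dots,x_s$. It also has one bit $c_i$ for each parity check of $C$, equal to $1$ when the first $i$ checks hold. Each $c_i$ is computed from its predecessor and at most $D$ data bits. Write $c$ for the last of these bits, so that $c=1$ means $x\in C$.

Divide $x$ into $\ell$ blocks of $h$ bits, and attach one ring. Put $f_j=0$ if $c=0$. If $c=1$, put
$$f_j=\frac12+\sum_{i=1}^h4^{-i}\,(\text{bit $i$ of block } j\bmod\ell).$$
The size and deficit are as stated.

Put $\kappa=\eta^\ell\le4^{-s}$, and suppose that $\Delta(K,Q)<\kappa^7$. The total variation distance $\tau$ between $P$ and $p_Q$ then satisfies $\tau\le\Delta(K,Q)+\eta^L<2\kappa^7$.

For $x\in C$, let $y(x,j)$ be the world with data $x$, all $c_i=1$, $V_j=1$, and all other ring variables equal to $*$. Since $(1-\eta)^L\ge4^{-\eta L}\ge4^{-\ell}\ge\kappa$,
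$$P(y(x,j))\ge2^{-s-1}\eta(1-\eta)^L\ge\kappa^3>\tau.$$
So $y(x,j)$ is a leaf of the sampling tree of $Q$. For every node $X$ above it and every event $E$,
$$|P(E\mid X)-p_Q(E\mid X)|\le2\tau/P(X)<4\kappa^4.\tag{2}$$

Follow the tree, answering with $x$ and $c_i=1$, until a ring variable is first requested. Call this node $X_x$. Call $x\in C$ *plain* if it agrees with the data part of no tail of $Q$ that mentions $u$ or more data bits. By Lemma 3.1(a), at least half of $C$ is plain.

*Claim: If $x$ is plain, then $X_x$ assigns at least $u$ data bits.*

Suppose not, and let $V_j$ be the variable requested at $X_x$. Order the data bits along the path to $y(x,j)$, and take the coordinate $i$ supplied by Lemma 3.1(b). It is requested after $V_j=1$ has been recorded. Under $P$, this value forces the data into $C$, so the earlier data bits determine $x_i$. By (2), the rule $b$ used for $x_i$ has $p(b)>1-4\kappa^4$.

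Since $x$ is plain, $T(b)$ mentions fewer than $u$ data bits, all earlier than $i$. By linearity, some $x'\in C$ agrees with $x$ on these bits and differs at $i$. Then $T(b)\subseteq y(x',j)$. By condition 2, the rule supporting $x'_i$ in that world has probability below $4\kappa^4$. Hence $p_Q(y(x',j))<4\kappa^4<\kappa^3-\tau$, a contradiction. This proves the claim.

By the claim and Lemma 3.1(a), there are at least $2^{0.018s-1}$ distinct nodes $X_x$. Given such a node $X$, the data are uniform on an affine subspace under $P$. Therefore $P(c=1\mid X)=2^{-e}$ for an integer $0\le e\le s$, and the mean $\mu$ of the data given $X$ and $c=1$ lies in $\{0,\frac12,1\}^s$. Distinct nodes disagree on a data bit that both assign, so they have different means.

Each of these nodes uses a rule of $Q$ for the value $1$ of its requested ring variable. As $2^{0.018s-1}>(s+1)2^{s/100}$, two nodes $X,X'$ share both this rule and $e$. In particular they request the same $V_j$, and (2) gives
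$$|P(V_j=1\mid X)-P(V_j=1\mid X')|<8\kappa^4.\tag{3}$$

On the other hand, (1) shows that $P(V_j=1\mid X)$ is $2^{-e}$ times an affine function of $\mu$ depending only on $j$. For $0\le q<\ell$, the coefficient of bit $i$ of block $(j-q)\bmod\ell$ is
$$(1-\eta)4^{-i}\sum_{0\le r\le L-2,\ r\equiv q\ (\mathrm{mod}\ \ell)}\eta^{r+1}.$$
In the lexicographic order of $(q,i)$, each coefficient is at most a quarter of the previous one, because $\eta\le4^{-h}$. All are at least $\frac34\kappa^2$. Let $\lambda$ be the first coefficient at which the two means differ. It contributes at least $\lambda/2$ to the difference, and all later ones contribute at most $\lambda/3$. So the left side of (3) is at least $2^{-e}\lambda/6\ge\kappa^3/8$. This is a contradiction for large $s$. □

COROLLARY 3.2. *The following hold with variables of at most three values.*

*(a) Fix a positive integer $a$. For infinitely many $n$ and every sufficiently small $\delta>0$, some $n$-variable BKB with $m=O(n^2)$ rules and deficit $\delta$ has distance at least $\delta^{4200a/n}$ from every total BKB with at most $m^a$ rules.*

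*(b) Fix $\gamma\in(0,1]$. For infinitely many $n$, some $n$-variable BKB has $O(n)$ rules with bounded tails and deficit $\delta=2^{-\Theta(n)}$, while every total BKB at distance below $\delta^\gamma$ has $2^{\Omega(n)}$ rules.*

*Proof.* For (a), take $\ell=300a$, a large $L$, $h=\lceil\log_2L\rceil$ and $\eta=\delta^{1/L}$. Then $2^{s/100}\ge L^{3a}\ge m^a$ and $n\le2L$. For (b), take $h=1$, a large $\ell$, $L=\lceil7/\gamma\rceil\ell$ and $\eta=\ell/L$. □

By (a), the exponent in Key Theorem 3.1 has the right order, even if the factor $2^dn$ is replaced by an arbitrary function of $n$ and $m$. Part (b) is also optimal up to the constant in the exponent, since the chain rule represents $P$ with $O(3^n)$ rules.

## 4 Separation

The distances in Section 3 are much larger than the deficit, but they are still small. We now make the distance almost one.

Let $t$ be a large integer and let $1\le k\le2^t$. Let $h$ be the least positive integer with $2^h\ge1536t^2h^2$, and put
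$$W=3th^2,\quad L=2tW,\quad\eta=1-\frac1W,\quad\varepsilon=\frac1{10W2^h},\quad R=\frac{4hL}{\varepsilon^2}.$$
Then $h=O(\log t)$ and $256L\le2^h=O(t^2h^2)$.

DEFINITION 4.1. *The BKB $K_{t,k}$ consists of $k$ independent* groups. *Each group has independent uniform base bits $x_j$, $j\in\mathbb Z_L$, and $R$ rings, all of which use*
$$f_j=\tfrac12+2^{(j\bmod h)-h}x_j.$$

A ring variable is thus a noisy copy of a randomly located bit of a shared string. Viola [10] proposed a distribution of this general kind for cell-probe lower bounds; see also [2].

The idea of the proof is as follows. A total BKB must enter each ring somewhere, and its rule at that point must state $\theta_j$ accurately. But the tail of a rule usually reveals too few base bits for this. We start with the second point.

LEMMA 4.1. *Fix fewer than $2th$ base bits of a group, and let the others be uniform. For every position $j$ and real $q$, the probability that $|\theta_j-q|\le\varepsilon$ is at most $2^{-h}$.*

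*Proof.* Divide the positions into blocks $\{ah,\dots,ah+h-1\}$. The positions $j-W+1,\dots,j$ contain at least $3th-1\ge2th$ whole blocks, so one of these has no fixed bit. Condition on all bits outside it.

By (1) and $\eta^W\ge1/4$, every bit of this block has coefficient at least $2^{-h}/(4W)>2\varepsilon$ in $\theta_j$. Along the block, each coefficient is at least twice the previous one. Distinct subset sums therefore differ by at least the smallest coefficient. So at most one of the $2^h$ settings is within $\varepsilon$ of $q$. □

For the next two lemmas, let $Q$ be a total BKB with at most $2^t$ rules, possibly with hidden variables. Fix an assignment $z$ to its hidden variables. Write $x$ for all $kL$ base bits.

DEFINITION 4.2. *A ring variable $V_j$ is* matched *in a world $y$ of $K_{t,k}$ if $Q$ has a rule with head $V_j=1$, tail in $y\cup z$, and probability within $\varepsilon$ of the value of $\theta_j$ for that group in $y$. A ring is* matched *if one of its variables is. A group is* good *if at least half of its rings are matched. Let $F$ be the set of worlds with more than $k-k/h$ good groups.*

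LEMMA 4.2. $P(F)\le2^{-3k}$.

*Proof.* Fix a set $G$ of more than $k-k/h$ groups, and choose one ring variable in each. We bound the probability that all the chosen variables are matched.

Condition on all the marks and all the numbers $U_j$. Then $x$ is still uniform, and each ring variable is either constant or equal to a single bit of $x$. Choose, for each chosen variable $V$, a rule with head $V=1$. There are at most $2^{tk}$ such tuples of rules. The set of $x$ on which all tails of a tuple hold is empty or a subcube. By condition 1, different tuples give disjoint sets.

The subcubes fixing at least $2tk$ bits have total probability at most $2^{-tk}$. In any other subcube, fewer than $k/h$ groups have $2th$ or more fixed bits. Lemma 4.1 therefore applies to more than $k-2k/h$ groups of $G$. Within the subcube these groups are independent and the rule probabilities are constants. So all chosen variables are matched with probability at most
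$$2^{-tk}+2^{-(h-2)k}\le2^{-(h-3)k}.$$

There are $(RL)^{|G|}$ choices of variables. If every group of $G$ is good, at least $(R/2)^{|G|}$ choices consist entirely of matched variables. By Markov's inequality, this happens with probability at most $(2L)^k2^{-(h-3)k}$. Summing over at most $2^k$ sets $G$ gives $P(F)\le(32L2^{-h})^k\le2^{-3k}$. □

Outside $F$, the two distributions hardly overlap. We show this by the standard method of multiplying Hellinger affinities along a path.

LEMMA 4.3. $\sum_{y\notin F}\min\{P(y),p_Q(y\cup z)\}\le2^{-3k}$.

*Proof.* Fix $x$. Follow the sampling tree of $Q$, answering requests for base and hidden variables with $x$ and $z$. Keep only branches whose ring values are possible under $P$ given $x$. At a node requesting a ring variable, let $q$ be its distribution in the tree. Let $\pi$ be its distribution under $P$, given $x$ and the ring values recorded so far.

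Call the node *bad* if $|q(1)-\pi(1)|>\varepsilon$. The affinity $\alpha=\sum_a\sqrt{\pi(a)q(a)}$ is always at most one. The total variation distance between $\pi$ and $q$ is at most $\sqrt{1-\alpha^2}$, so $\alpha\le e^{-\varepsilon^2/2}$ at a bad node.

Let $N(y)$ count the bad nodes on the path to $y\cup z$. Along this path, the factors $\pi$ multiply to $P(y\mid x)$. The factors $q$ multiply to at least $p_Q(y\cup z)$, since the omitted factors are at most one. Induction from the leaves gives
$$\sum_{y\supseteq x}\sqrt{P(y\mid x)\,p_Q(y\cup z)}\;e^{\varepsilon^2N(y)/2}\le1,\tag{4}$$
where the sum is over worlds for which both probabilities are positive.

Consider the first request in a ring that is unmatched in $y$, say for $V_j$. The rings are independent given $x$, so $\pi(1)=\theta_j\ge(\eta-\eta^L)/2>\varepsilon$. Either $q(1)=0$, or $q(1)$ is the probability of a rule with head $V_j=1$ and tail in $y\cup z$. In both cases the node is bad.

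If $y\notin F$, at least $kR/(2h)$ rings are unmatched, so $\varepsilon^2N(y)/2\ge kL$. Bound the minimum by the geometric mean, apply (4), and sum over $x$. The sum in the lemma is at most
$$e^{-kL}\sum_x\sqrt{P(x)}=e^{-kL}2^{kL/2}\le2^{-3k}.\qquad\square$$

**Key Theorem 4.1.** *For all sufficiently large $t$ and all $1\le k\le2^t$, the BKB $K=K_{t,k}$ has $n$ variables of at most three values, where $k\le n\le kt^{11}$. It has at most $7n$ rules, with tails of size at most two, and $\delta(K)\le2^{-t}$. Let $Q$ be a total BKB with at most $2^t$ rules, whose hidden variables have at most $2^k$ joint values. Then*
$$\sum_y\min\{p_K(y),p_Q(y)\}\le2^{-k},\qquad\text{and hence}\qquad\Delta(K,Q)\ge1-2^{-t}-2^{-k}.$$

*Proof.* We have $n=kL(R+1)=k\cdot O(t^{10}h^{13})\le kt^{11}$. Each variable has at most seven rules. By Proposition 2.3, $\delta(K)\le kRe^{-2t}\le2^{-t}$ for large $t$.

Since $p_K\le P$, Lemmas 4.2 and 4.3, applied to each $z$, give
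$$\sum_y\min\{p_K(y),p_Q(y)\}\le\sum_z\sum_y\min\{P(y),p_Q(y\cup z)\}\le2^k\cdot2\cdot2^{-3k}\le2^{-k}.\qquad\square$$

COROLLARY 4.4. *Each of the following holds for an infinite family of BKBs with $n$ variables of at most three values and at most $7n$ rules.*

*(a) Given $\gamma\in(0,1)$, there is $c>0$ such that the deficit is at most $2^{-n^c}$, while every total BKB with at most $2^{n^c}$ rules and $n^{1-\gamma}$ binary hidden variables is at distance at least $1-2^{1-n^c}$.*

*(b) The deficit is $n^{-\Omega(\log n)}$, while every total BKB with polynomially many rules at distance at most $1/2$ has $\Omega(n/\log^{22}n)$ binary hidden variables.*

*Proof.* For (a), take $k=t^a$ with $a=\lceil11/\gamma\rceil$, and $c=1/(a+11)$. Then $n/k\le t^{11}\le n^\gamma$ and $k\ge t\ge n^c$. For (b), take $k=2^{\lfloor\sqrt t\rfloor}$, so that $t=\Theta(\log^2n)$. □

The number of hidden variables in (b) is optimal for this family up to the logarithmic factors.

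PROPOSITION 4.5. *Some total BKB with $O(n)$ rules and at most $2n$ binary hidden variables is at distance zero from $K_{t,k}$.*

*Proof.* Make the marks hidden variables, and compute the disjunction of the marks of each ring along a chain of hidden bits. A marked variable takes the value $*$. An unmarked variable takes the value $0$ if the disjunction is false. If it is true, the variable follows the last three rows of Definition 2.4, with probabilities divided by $\eta$. These rules generate $P$. □

## 5 Conclusion

The normalization inequality of [9] cannot in general be turned into an equality at small cost, even when it is almost tight. For bounded ranges, polynomially many rules and no hidden variables, the best worst-case exponent of the deficit is $\Theta(1/n)$. Moreover, a deficit of $2^{-n^c}$ allows linearly many short rules to express a distribution that shares almost no probability with any total BKB of $2^{n^c}$ rules and $n^{1-\gamma}$ hidden bits. The lower bounds apply in particular to Bayesian networks with tables, trees or mutually exclusive rules. They do not cover conditionals given by general circuits.

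Two questions remain open. The constant $c$ in Corollary 4.4 is small, and we do not claim that it is optimal. Also, our rings use three values, so the corresponding lower bounds for purely binary BKBs are not settled here.
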